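\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\spnewtheorem{assumption}{Assumption}{\bfseries}{\itshape}
\spnewtheorem*{rexample}{Running example}{\itshape}{\itshape}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\Mh}{\widehat{\mathbf{M}}}
\newcommand{\Ctl}{\mathbf{C}}
\newcommand{\Ch}{\widehat{\mathbf{C}}}
\newcommand{\adv}{\mathfrak{n}}
\newcommand{\rel}{\mathcal{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{Horizon-Free Ambiguity Compensation for Multi-Objective Contracts on Incrementally Stable Gaussian Surrogates}
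\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Horizon-Free Ambiguity Compensation}
\institute{}
\maketitle

\begin{abstract}
Contract-based surrogates replace the unmodeled part of an environment with an adversary. Guarantees then transfer from a nominal model at a probability loss that is paid in every time step. We ask whether it can be paid per guarantee instead. We consider nonlinear systems with additive Gaussian noise and an unobserved adaptive adversary that shifts the normalized noise by at most $r$. We assume incremental stability: noise mismatches of size $\gamma$ keep the outputs $\varepsilon$-close. We prove that any nominal controller has a refinement that preserves the probabilities of $N$ given Borel specifications, each relaxed by $\varepsilon$, up to a loss of $625\,r\sqrt N/\gamma$. This holds in every dimension and on the infinite horizon. For $N\ge2$ and $\gamma\le1/4$, the worst-case loss over $T$ steps has the exact order $\min\{1,r\sqrt T,r\sqrt N/\gamma\}$, with a lower bound that applies to all controllers. The refinement is randomized and history dependent, and we do not claim that it is efficiently computable.
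\end{abstract}

\section{Introduction}
An autonomous agent is usually certified on a model that is much simpler than the environment in which it will run. Sch\"on, Haesaert, and Soudjani~\cite{source} justify this practice in two steps. First, \emph{behavioral inclusion} replaces the environment by a low-dimensional simulator together with an adversary, which reproduces the effect of the discarded states. Second, \emph{ambiguity compensation} replaces the adversary and the uncertain parameters by nominal values. A controller is designed on the nominal model and refined to the concrete system.

The second step is expensive on long horizons. Suppose that the ambiguity shifts standard Gaussian noise by at most $r$. The relation of \cite[Theorem~2]{source} then fails with probability $1-2\,\mathrm{cdf}(-r/2)\approx0.4\,r$ in each step, so its uniform error bound becomes vacuous on horizons much longer than $1/r$. That relation makes no use of an output tolerance. If the controller could see the shift, it could subtract it and let a stable system absorb the mismatch, at no loss in probability. But the shift comes from the very states that were discarded, and the controller sees only its sum with the noise.

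For a single specification there is a way out: interpret each observation in the manner most favorable to that specification. A contract, however, typically has several clauses with separate probabilities. It may prescribe thresholds for safety and for progress, or bound the probability of one event from both sides. An interpretation that favors one clause can harm another, and the adversary chooses which clause to attack. This raises the following question. \emph{Is the price of ambiguity set by the number of time steps, or by the number of guarantees in the contract?}

\smallskip
\noindent\textbf{Contributions.}
All results concern untruncated additive Gaussian noise.
(1) We show that noise shifted by an adaptive adversary of radius $r$ can be corrected causally, by at most $\gamma$ per step, so that $N$ given $[0,1]$-valued functions of the infinite sequence keep their nominal expectations up to $625\,r\sqrt N/\gamma$.
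(2) Under an incremental stability assumption, we deduce a control refinement for $N$ Borel specifications with the same loss. The loss depends on neither the horizon nor the dimension.
(3) For $N\ge2$ and $\gamma\le1/4$, we prove a matching lower bound for arbitrary controllers. In this range, the worst-case loss grows like $r\sqrt T$ until $T$ is of order $N/\gamma^2$, or the loss is of order one, and then stops growing.

\medskip
Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:prelim} states the problem. Section~\ref{sec:comp} presents the compensation theorem, which Section~\ref{sec:contract} turns into a contract. The analytic case study in Section~\ref{sec:case} gives the lower bound, and Section~\ref{sec:concl} concludes. The proofs are in the appendices.

\section{Related Work}\label{sec:related}
An $(\varepsilon,\delta)$-simulation relation transfers all events of horizon $T$ with loss $1-(1-\delta)^T$~\cite{hsa17}. Robust dynamic programming handles unbounded specifications by subtracting $\delta$ in each step~\cite{hs21}, and \cite{hns21} develops multi-objective synthesis on such relations. The coupling compensator of~\cite{vhh22} trades $\delta$ against $\varepsilon$ by shifting the noise, for a known model. Sub-simulation relations give refinements that do not depend on an unknown parameter~\cite{param22} or adversary~\cite{source}, again at a loss per step.

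The best general horizon dependence that we know for an unobserved adaptive shift is of order $r\sqrt T$. It follows from Gaussian composition~\cite{drs22} and underlies policy smoothing~\cite{klf22}. Our lower bound confirms this order when all specifications must be preserved at once. Our upper bound removes the horizon when finitely many are given.

One can also keep the adversary in the abstract model, as in stochastic games~\cite{zhong23}, alternating simulations~\cite{ba25}, and multi-objective interval Markov decision processes~\cite{hahn17}. These methods deliver the value of a robust model. They do not show that this value is close to the nominal one. In the coupling of~\cite{zhong23}, moreover, the concrete adversarial input is passed on to the abstraction.

Several ideas in our proof come from elsewhere. Refining a controller through the value function of one specification is mentioned in \cite[Section~III]{param22}. Lemma~\ref{lem:guard} is a version of this idea. It uses the extremal drift familiar from drift ambiguity~\cite{ce02} and resembles the fact that an uninformed forecaster can pass any single test that the truth passes~\cite{sandroni03}. Steering a Brownian motion toward a private target without changing its law is the mechanism of Kyle's insider~\cite{kyle85}. Fixing an outcome privately to reduce adversarial bias recalls fair coin tossing~\cite{mns09}. The squared-cosine density that we use is the classical minimizer of Fisher information on an interval~\cite{bickel81}. To our knowledge, the bounded register of Lemma~\ref{lem:register}, its recursive use, and the resulting bounds are new.

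\section{Preliminaries and Problem Statement}\label{sec:prelim}
\paragraph{Notation.}
We write $\N=\{0,1,\ldots\}$ and use $\norm{\cdot}$ for the Euclidean norm of vectors and the Frobenius norm of matrices. Spaces are Polish, and maps and kernels are Borel. The law of an i.i.d.\ $\mathcal N(0,I_n)$ sequence is denoted by $\Gamma$. We set $\sgn 0:=1$.

\subsection{Game Setup}
We consider a concrete system and a nominal model with the same initial state $x_0=\hat x_0\in\R^d$:
\begin{align}
\M(\adv):\quad x_{t+1}&=f(x_t,u_t)+R(\Delta_t+w_t), & y_t&=h(x_t,u_t),\label{eq:concrete}\\
\Mh:\quad \hat x_{t+1}&=f(\hat x_t,\hat u_t)+R\hat w_t, & \hat y_t&=h(\hat x_t,\hat u_t).\label{eq:nominal}
\end{align}
The matrix $R\in\R^{d\times n}$ has full column rank, and the outputs lie in a metric space $(\Y,\mathbf d_\Y)$. In the nominal model, $\hat w\sim\Gamma$. In the concrete system, an \emph{adversary $\adv$ of radius $r$} first chooses an offset with $\norm{\Delta_t}\le r$. It may use private randomness and the entire history, including the nominal states that the controller has computed so far. Then $w_t\sim\mathcal N(0,I_n)$ is drawn independently.

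Controllers may be randomized and history dependent. They observe the state, and hence the \emph{residual} $z_t:=\Delta_t+w_t$, but they do not observe $\Delta_t$.

In the framework of~\cite{source}, $x_t$ is the joint state of agent and simulator, and $R\Delta_t$ collects the deviations of the parameters and the adversary from their nominal values. Discarded states of the environment can be kept in the private memory of $\adv$.

\begin{assumption}[Incremental stability]\label{asm:stable}
There are $\gamma>0$, $\varepsilon\ge0$, a relation $\rel\subset\R^d\times\R^d$ containing $(x_0,x_0)$, and an interface function $u=\mathbf i(\hat x,x,\hat u)$ such that, for all $(\hat x,x)\in\rel$, all $\hat u$, and all $\hat w,z$ with $\norm{\hat w-z}\le\gamma$,
\[
\big(f(\hat x,\hat u)+R\hat w,\;f(x,u)+Rz\big)\in\rel
\quad\text{and}\quad
\mathbf d_\Y\big(h(\hat x,\hat u),h(x,u)\big)\le\varepsilon .
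\]
\end{assumption}

\begin{rexample}
We adapt the longitudinal vehicle models of~\cite{source} to car following. The state consists of the agent's velocity, the leader's velocity, and the gap. Let $h(x,u)=x$, let $R$ be invertible, and let $f(x,u)=Ax+Bu$ with $u\in\R$ and
\[
A=\begin{bmatrix}0.8&0&0\\0&0.8&0\\-0.5&0.5&1\end{bmatrix},\qquad
B=\begin{bmatrix}0.5\\0\\0\end{bmatrix}.
\]
The offset models uncertain drag and the leader's unobserved heading. The pair $(A,B)$ is stabilizable, so choose $G$ such that $A+BG$ is Schur stable and set $u=\hat u+G(x-\hat x)$. Let $\rel$ consist of the pairs whose difference is reachable from zero under noise mismatches of norm at most $\gamma$. Assumption~\ref{asm:stable} then holds with $\varepsilon=\gamma\sum_{k\ge0}\norm{(A+BG)^kR}$.
\end{rexample}

\subsection{Temporal Logic Specifications}
A \emph{specification} is a Borel set $\psi\subset\Y^\N$. This covers co-safe linear temporal logic (scLTL) and all $\omega$-regular properties over a Borel labeling. It has \emph{horizon} $T$ if it depends only on $y_0,\ldots,y_T$, and we allow $T=\infty$. Its \emph{$\varepsilon$-relaxation} is
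\[
\psi^\varepsilon:=\{y\in\Y^\N\mid\exists\hat y\in\psi\;\forall t:\ \mathbf d_\Y(\hat y_t,y_t)\le\varepsilon\}.
\]
This set is analytic, so its probability is well defined.

\subsection{Problem Formulation}
Let $\Ch$ be a nominal controller, let $\psi_1,\ldots,\psi_N$ be specifications, and put $p_i:=\P(\Ch\times\Mh\vDash\psi_i)$. A controller $\Ctl$ \emph{achieves loss $\delta$} if
\begin{equation}\label{eq:loss}
\P\big(\Ctl\times\M(\adv)\vDash\psi_i^\varepsilon\big)\ge p_i-\delta
\quad\text{for all $i$ and all $\adv$ of radius $r$.}
\end{equation}
One controller must serve all specifications, whereas the worst adversary may depend on $i$.

\begin{problem}\label{prob}
Consider all systems satisfying Assumption~\ref{asm:stable} with a given $\gamma$, all nominal controllers, and all lists of at most $N$ specifications of horizon $T$. Determine the supremum $\delta^\ast(N,T,r,\gamma)$, over these instances, of the infimal achievable loss.
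\end{problem}

\section{Noise Compensators}\label{sec:comp}
A refined controller runs a copy of \eqref{eq:nominal} and must decide which noise to feed into it. We isolate this decision from the dynamics.

\begin{definition}[Compensator]\label{def:comp}
A \emph{$\gamma$-compensator} is a sequence of probability kernels $\mathbf k_t(d\hat w_t\mid z_0,\hat w_0,\ldots,z_{t-1},\hat w_{t-1},z_t)$ on $\R^n$, each concentrated on $\{\norm{\hat w_t-z_t}\le\gamma\}$. It receives $z_t=\Delta_t+w_t$, where the adversary computes $\Delta_t$ from $(z_s,\hat w_s)_{s<t}$ and an independent seed.
\end{definition}
The state mapping of \cite[Theorem~2]{source} corresponds to $\hat w_t=z_t$. The ideal choice $\hat w_t=w_t$ is not a compensator, since it requires $\Delta_t$. Our main result is that finitely many tests can hardly tell a suitable compensator from the ideal choice.

\begin{theorem}[Horizon-free compensation]\label{thm:comp}
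Let $n,N\ge1$ and $r,\gamma>0$, and let $\varphi_1,\ldots,\varphi_N:(\R^n)^\N\to[0,1]$ be Borel. There is a $\gamma$-compensator such that, for every adversary of radius $r$ and every $i$,
\[
\Big|\E\,\varphi_i(\hat w)-\int\varphi_i\,d\Gamma\Big|\le625\,\frac{r\sqrt N}{\gamma}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:comp}, and its idea is as follows. The nominal conditional expectations of the tests form a martingale $X$ in $\R^N$, which the adversary tries to bias. The compensator generates a private imitation $A$ of this martingale and steers the noise so that $X$ follows $A$. The difference $D=X-A$, which we call a \emph{register}, stays in a small cube. Whenever following $A$ would take too much steering, $A$ is allowed to follow the observed noise instead. Only at these \emph{exposed} times can the adversary bias $A$. The total variance of $X$ is at most $N$, which limits the expected exposed time to $O(N/\gamma^2)$ and the bias of $A$ to $O(r\sqrt N/\gamma)$.

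Two difficulties remain. First, the adversary can still bias the register. However, its final value is again a list of $N$ tests, with a quarter of the original range. We protect these by a second register with half the steering budget, and so on, which gives a geometric series. Second, the adversary can try to prolong the exposed time. This is a single one-sided objective, and an additional steering of size $r$ protects it.

\section{Multi-Objective Contracts}\label{sec:contract}
We now apply Theorem~\ref{thm:comp} to the events that the nominal closed loop satisfies $\psi_1,\ldots,\psi_N$. The resulting contract assumes a bound on the offset and guarantees all $N$ probabilities.

\begin{theorem}[Multi-objective proxy]\label{thm:contract}
Let the systems \eqref{eq:concrete}--\eqref{eq:nominal} satisfy Assumption~\ref{asm:stable}, and let $r>0$. For every nominal controller and all specifications $\psi_1,\ldots,\psi_N$ of horizon $T\le\infty$, some controller achieves loss
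\[
\delta=\min\Big\{1,\ \frac{r\sqrt T}{2},\ 625\,\frac{r\sqrt N}{\gamma}\Big\}.
\]
The same controller satisfies \eqref{eq:loss} for the complements of the $\psi_i$, with $1-p_i$ in place of $p_i$.
\end{theorem}
The first two terms are standard, and the third is the new one. The proof is in Appendix~\ref{app:contract}.

\begin{remark}[Region of validity]
The offset may be bounded only while the environment stays in a region of validity. In that case, apply the theorem to the adversary that switches to $\Delta_t=0$ upon the first exit. This does not change the probability of any event that is decided by the exit time.
\end{remark}

\begin{remark}[Finite abstractions]
The nominal controller may itself be refined from a finite abstraction. Theorem~\ref{thm:contract} then replaces the error due to ambiguity. The discretization error remains in the certified lower bounds on the $p_i$.
\end{remark}

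\begin{rexample}
Suppose that the contract has three clauses with separate thresholds: avoid a collision until a target gap is reached, reach it before a deadline, and avoid excessive speed meanwhile. Since $\varepsilon$ is proportional to $\gamma$, the relaxed clauses hold with loss $O(r/\varepsilon)$ against every adversary of radius $r$. The constant does not depend on the deadline or on how long the maneuver takes.
\end{rexample}

\section{Case Study}\label{sec:case}
We show that the dependence on $N$ is unavoidable, even for scalar noise and an adversary that does not adapt. The environment is a delay line of length $H$ with $x_0=0$. In each step it shifts its entries and appends $z_t$, so that $x_H=(z_0,\ldots,z_{H-1})$. The agent issues $k$ decisions $u\in\{-1,1\}^k$, which do not affect the state. The output is $y=(x,u)$ with the maximum metric. Assumption~\ref{asm:stable} holds with $\rel=\{\norm{x-\hat x}_\infty\le\gamma\}$, $u=\hat u$, and $\varepsilon=\gamma$.

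\paragraph{Control Design.}
Let $k$ be a power of two and $H=k\ell$. Repeating each row of a $k\times k$ Hadamard matrix $\ell$ times and normalizing gives orthonormal vectors $e^1,\ldots,e^k\in\{\pm H^{-1/2}\}^H$. The nominal controller reports $\hat u_l=\sgn\langle e^l,\hat x\rangle$ for $l=1,\ldots,k$. Let $P_C$ be the proposition that $u_l=\sgn\langle e^l,x\rangle$ for all $l$, and let $P_i^\pm$ be the proposition $u_i=\pm1$. The contract consists of the $2k$ scLTL formulas
\[
\psi_i^\pm:=\bigcirc^H(P_C\wedge P_i^\pm),\qquad i=1,\ldots,k,
\]
each with nominal probability $1/2$. It asks that the decisions agree with the observations and that each decision be fair.

\paragraph{Performance.}
An adversary can bias any one of the $k$ directions by $r\sqrt H$. The controller may reinterpret the observations within a Euclidean distance $\gamma\sqrt H$. If $H$ is a small multiple of $k/\gamma^2$, this is too little to protect all directions. Appendix~\ref{app:lower} makes this precise.

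\begin{theorem}[Lower bound]\label{thm:lower}
Let $N\ge2$, $1\le T\le\infty$, $r>0$, and $0<\gamma\le1/4$. There are $k,\ell$ with $2k\le N$ and $H\le T$ such that no controller for the above instance achieves a loss below $\frac1{200}\min\{1,r\sqrt T,r\sqrt N/\gamma\}$. This holds even if the offsets are restricted to deterministic sequences.
\end{theorem}

Theorems~\ref{thm:contract} and~\ref{thm:lower} solve Problem~\ref{prob} up to absolute constants in this range.

\begin{corollary}[Price of ambiguity]
For $N\ge2$, $1\le T\le\infty$, $r>0$, and $0<\gamma\le1/4$,
\[
\frac1{200}\le\frac{\delta^\ast(N,T,r,\gamma)}{\min\{1,\ r\sqrt T,\ r\sqrt N/\gamma\}}\le625 .
\]
\end{corollary}

\begin{remark}[Dependence on the contract]
For finite $T$ and $N=2T$, the lower bound is $\min\{1,r\sqrt T\}/200$. Hence, for $\gamma\le1/4$, no general refinement that serves all specifications at once has a nontrivial horizon-free guarantee. It is essential that our compensator depends on the contract.
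\end{remark}

\section{Conclusion}\label{sec:concl}
For incrementally stable systems with additive Gaussian noise, an unobserved adversary can be paid for once per contract, at a price of order at most $r\sqrt N/\gamma$. For $N\ge2$ and $\gamma\le1/4$, our bounds match up to constants on every horizon.

The result identifies what a refinement can achieve, but it is not yet a practical procedure. The construction uses conditional expectations over path space. The constant is not optimized, and the horizon-free term improves on $r\sqrt T/2$ only for $T>1250^2N/\gamma^2$. We also do not cover truncated noise or an uncontrolled integrator in the output, both of which occur in the intersection example of~\cite{source}. Finite-memory compensators and other noise laws are natural next steps.

\begin{thebibliography}{99}
\bibitem{ba25} Badings, T., Abate, A.: Probabilistic alternating simulations for policy synthesis in uncertain stochastic dynamical systems. arXiv:2508.05062 (2025)
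\bibitem{bickel81} Bickel, P.J.: Minimax estimation of the mean of a normal distribution when the parameter space is restricted. Ann. Statist. \textbf{9}(6) (1981)
\bibitem{ce02} Chen, Z., Epstein, L.: Ambiguity, risk, and asset returns in continuous time. Econometrica \textbf{70}(4) (2002)
\bibitem{drs22} Dong, J., Roth, A., Su, W.J.: Gaussian differential privacy. J. R. Stat. Soc. B \textbf{84}(1) (2022)
\bibitem{hns21} Haesaert, S., Nilsson, P., Soudjani, S.: Formal multi-objective synthesis of continuous-state MDPs. IEEE Control Syst. Lett. \textbf{5}(5), 1765--1770 (2021)
\bibitem{hs21} Haesaert, S., Soudjani, S.: Robust dynamic programming for temporal logic control of stochastic systems. arXiv:1811.11445 (2018)
\bibitem{hsa17} Haesaert, S., Soudjani, S., Abate, A.: Verification of general Markov decision processes by approximate similarity relations and policy refinement. SIAM J. Control Optim. \textbf{55}(4), 2333--2367 (2017)
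\bibitem{hahn17} Hahn, E.M., Hashemi, V., Hermanns, H., Lahijanian, M., Turrini, A.: Multi-objective robust strategy synthesis for interval Markov decision processes. In: QEST (2017). arXiv:1706.06875
\bibitem{vhh22} van Huijgevoort, B.C., Haesaert, S.: Similarity quantification for linear stochastic systems: A coupling compensator approach. Automatica \textbf{144} (2022)
\bibitem{js03} Jacod, J., Shiryaev, A.N.: Limit Theorems for Stochastic Processes, 2nd edn. Springer (2003)
\bibitem{ks91} Karatzas, I., Shreve, S.E.: Brownian Motion and Stochastic Calculus, 2nd edn. Springer (1991)
\bibitem{klf22} Kumar, A., Levine, A., Feizi, S.: Policy smoothing for provably robust reinforcement learning. In: ICLR (2022)
\bibitem{kunita90} Kunita, H.: Stochastic Flows and Stochastic Differential Equations. Cambridge University Press (1990)
\bibitem{kyle85} Kyle, A.S.: Continuous auctions and insider trading. Econometrica \textbf{53}(6) (1985)
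\bibitem{mns09} Moran, T., Naor, M., Segev, G.: An optimally fair coin toss. In: TCC (2009)
\bibitem{sandroni03} Sandroni, A.: The reproducible properties of correct forecasts. Int. J. Game Theory \textbf{32} (2003)
\bibitem{source} Sch\"on, O., Haesaert, S., Soudjani, S.: Formal control for uncertain systems via contract-based probabilistic surrogates (extended version). arXiv:2506.16971 (2025)
\bibitem{param22} Sch\"on, O., van Huijgevoort, B., Haesaert, S., Soudjani, S.: Correct-by-design control of parametric stochastic systems. arXiv:2210.08269 (2022)
\bibitem{zhong23} Zhong, B., Lavaei, A., Zamani, M., Caccamo, M.: Automata-based controller synthesis for stochastic systems: A game framework via approximate probabilistic relations. arXiv:2104.11803 (2021)
\end{thebibliography}

\appendix
\section{Proof of Theorem~\ref{thm:comp}}\label{app:comp}
We construct the correction as a bounded drift of a Brownian motion and return to discrete time at the end.

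\subsection{Continuous-Time Setup}
Fix an integer $J\ge1$. For $j\ge0$, let
\[
s_j:=\tfrac12\,4^{-j},\qquad K_j:=(-s_j,s_j)^N,\qquad
\rho_j(x):=\prod_{i=1}^N\frac1{s_j}\cos^2\Big(\frac{\pi x_i}{2s_j}\Big).
\]
Each $\rho_j$ is a probability density on $K_j$ with mean zero. Let $\Omega$ be the Polish space of points $\xi^j\in K_j$, $1\le j\le J$, and continuous paths $W^0,\ldots,W^J:[0,\infty)\to\R^n$ starting at zero, with locally uniform convergence. Under the reference measure $\P^0$, all of these are independent, $\xi^j$ has density $\rho_j$, and each $W^j$ is a standard Brownian motion. Put
\[
\hat w_t:=W^0_{t+1}-W^0_t,\qquad t\in\N.
\]
The other coordinates are auxiliary randomness. Let $\F^j_t$ be generated by $\xi^1,\ldots,\xi^j$ and by $W^0,\ldots,W^j$ up to time $t$, and let $\F_t:=\F_t^J$.

A \emph{drift} is a bounded progressively measurable process $\beta=(\beta^0,\ldots,\beta^J)$. It has \emph{level $j$} if it is $\F^j$-progressive and $\beta^l=0$ for $l>j$. For an $\R^n$-valued process $b$, the notation $\beta+b$ means that $b$ is added to $\beta^0$. We use three standard facts.
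\begin{itemize}
\item[(F1)] Each drift defines a unique probability measure $\P^\beta$ on $\Omega$ whose density on $\F_t$ with respect to $\P^0$ is $\exp(\int_0^t\beta\cdot dW-\frac12\int_0^t\norm\beta^2ds)$. Under $\P^\beta$, the \emph{innovations} $W^l-\int\beta^l\,dt$, $0\le l\le J$, jointly form a standard $(\F_t)$-Brownian motion \cite[Corollary~3.5.2]{ks91}.
\item[(F2)] If $\beta$ has level $j$, every $(\F^j_t)$-martingale under $\P^\beta$ equals its initial value plus a stochastic integral against the innovations of $W^0,\ldots,W^j$ \cite[Theorem~III.5.24]{js03}.
\item[(F3)] Let an It\^o equation on $\R^N$ have progressive coefficients that are smooth in space. Suppose that the coefficients and each of their spatial derivatives are uniformly bounded on bounded time intervals. Then its solutions form a flow of diffeomorphisms, whose Jacobian solves the linearized equation \cite[Theorem~4.6.5 and Section~4.6]{kunita90}.
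\end{itemize}
All $\P^\beta$ agree on $\F_0$ and are equivalent on each $\F_t$. We can therefore fix progressive versions of the processes below that serve for all drifts. The measures may be singular on $\F_\infty$, so limits at infinity will need separate attention. For $S\subset[0,\infty)\times\Omega$, the random variable $|S|$ is the Lebesgue measure of its time section.

\subsection{One Register}
\begin{lemma}[Register]\label{lem:register}
Let $1\le j\le J$ and $a>0$. Let $\beta$ have level $j-1$, and put $B:=W^0-\int\beta^0dt$. Let $m$ be an $\F^{j-1}$-progressive process in $\R^{N\times n}$ with $\E^\beta\int_0^\infty\norm{m_t}^2dt\le\Lambda$.

There are $\F^j$-progressive processes $D\in K_j$, $\lambda,\sigma\in[0,1]$, and $b,c\in\R^n$, with $D$ continuous, $D_0=\xi^j$, and $\norm b,\norm c\le6a$, for which the following holds. Obtain $\beta'$ from $\beta$ by adding $b$ to component $0$ and $c$ to component $j$. Put $B':=B-\int b\,dt$ and $W':=W^j-\int c\,dt$. Then
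\begin{itemize}
\item[(a)] $\P^{\beta'}=\P^\beta$ on $\F^{j-1}_\infty$, and each $D_t$ has density $\rho_j$ under $\P^{\beta'}$;
\item[(b)] $m\,dB-dD=(1-\lambda)\,m\,dB'-\sigma\,m\,dW'$, and $b=0$ whenever $m=0$;
\item[(c)] $\E^{\beta'}|\{\lambda<1\}|\le(2\pi^2\Lambda/s_j^2+1)/a^2$.
\end{itemize}
\end{lemma}

\begin{proof}
Write $\rho=\rho_j$, $K=K_j$, $\nu=\pi/(2s_j)$, and $\eta_t=e^{-t}/(2N)$. Let $m_i\in\R^n$ be the $i$th row of $m$. For a vector field $V$ on $K$, let $\dv_\rho V:=\rho^{-1}\dv(\rho V)$.

\paragraph{Cutoff.}
For fixed $(t,\omega)$ and $x\in K$, define
\begin{align*}
g(x)&:=m^\top\nabla\log\rho(x)=-2\nu\sum_i\tan(\nu x_i)\,m_i,\\
p(x)&:=\sum_i\big(2\nu^2\norm{m_i}^2+\eta_t\big)\sec^2(\nu x_i),\qquad q:=\norm g^2+p>0.
\end{align*}
Under $\rho$, the variables $\tan(\nu x_i)$ are independent with mean zero and variance one. Hence
\begin{equation}\label{eq:meanq}
\int_Kq\,\rho\,dx=8\nu^2\norm m^2+2N\eta_t=\frac{2\pi^2}{s_j^2}\norm m^2+e^{-t}.
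\end{equation}
Since $\partial_ig=-2\nu^2\sec^2(\nu x_i)m_i$, we have $\norm{m^\top\nabla\norm g^2}\le2p\norm g\le q^{3/2}$. Also,
\[
\norm{m^\top\nabla p}\le p\,\max_i2\nu\sec(\nu x_i)\norm{m_i}\le\sqrt2\,p^{3/2}.
\]
Thus $\norm{m^\top\nabla q}\le\frac52q^{3/2}$, which gives $\norm{m^\top\nabla q^{-1/2}}\le\frac54$.

Choose a smooth $\alpha_0:[0,\infty)\to[0,\pi/2]$ that equals $0$ on $[0,1/3]$, equals $\pi/2$ on $[1,\infty)$, and satisfies $|\alpha_0'|\le12/5$. This is possible because $3\pi/4<12/5$. Set
\[
\alpha:=\alpha_0(a/\sqrt q),\qquad\lambda:=1-\cos\alpha,\qquad\sigma:=\sin\alpha,
\]
\[
b:=\lambda g+m^\top\nabla\lambda,\qquad c:=\sigma g+m^\top\nabla\sigma.
\]
Where $\alpha\ne0$, we have $\norm g\le\sqrt q<3a$. Everywhere, $\norm{m^\top\nabla\alpha}\le\frac{12}5\cdot\frac54a=3a$. Therefore $\norm b,\norm c\le6a$. Moreover, $b=0$ if $m=0$, and
\begin{equation}\label{eq:cutoff}
\lambda^2+\sigma^2=2\lambda,\qquad\lambda<1\ \Longrightarrow\ q>a^2.
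\end{equation}

\paragraph{Dynamics.}
Let $V_1,\ldots,V_{2n}$ be the columns of $V:=[\lambda m,\ \sigma m]$, and let $\vartheta_k:=\dv_\rho V_k$, so that $\vartheta=(b,c)$. The process $U:=(B,W^j)$ is a Brownian motion under $\P^\beta$. Consider
\begin{equation}\label{eq:sde}
d\Phi=V(\Phi)\,dU+\mu(\Phi)\,dt,\qquad\mu:=mb-V\vartheta,\qquad\Phi_0(x)=x.
\end{equation}
By \eqref{eq:cutoff}, $\sum_kV_kV_k^\top=2\lambda mm^\top$. Applying $\dv_\rho$ to each row yields $\sum_k(\vartheta_kV_k+(V_k\cdot\nabla)V_k)=2mb$. Hence
\begin{equation}\label{eq:mu}
\mu=\tfrac12\sum_k\big((V_k\cdot\nabla)V_k-\vartheta_kV_k\big).
\end{equation}
The coefficients vanish unless $q\le9a^2$. This inequality forces $2\nu^2\norm m^2\le9a^2$ and $\eta_t\sec^2(\nu x_i)\le9a^2$ for all $i$. On a bounded time interval, the coefficients are therefore supported in a fixed compact subset of $K$, and each spatial derivative is uniformly bounded. Extend them by zero to $\R^N$. By (F3), $\Phi_t$ is a diffeomorphism. It fixes the complement of $K$, so it maps $K$ onto $K$.

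Let $D_t:=\Phi_t(\xi^j)$, and obtain the processes $\lambda,\sigma,b,c$ by evaluation at $D_t$. Equation~\eqref{eq:sde} becomes $dD=\lambda m\,dB'+\sigma m\,dW'+mb\,dt$. Since $m\,dB=m\,dB'+mb\,dt$, this proves (b).

\paragraph{Invariance.}
Let $L_t(x):=\rho(\Phi_t(x))\det\nabla\Phi_t(x)/\rho(x)$. Apply It\^o's formula to $\log\rho(\Phi_t)$ and to $\log\det\nabla\Phi_t$. The sum of the two results is
\[
d\log L=\vartheta\cdot dU+\Big(\dv_\rho\mu-\tfrac12\sum_k\chi_k\Big)dt,
\]
where $\chi_k:=\tr((\nabla V_k)^2)-V_k^\top(\nabla^2\log\rho)V_k$ and all fields are evaluated at $\Phi_t(x)$. The product rule gives
\[
\dv_\rho\big((V_k\cdot\nabla)V_k\big)=V_k\cdot\nabla\vartheta_k+\chi_k,\qquad
\dv_\rho(\vartheta_kV_k)=V_k\cdot\nabla\vartheta_k+\vartheta_k^2.
\]
With \eqref{eq:mu}, we obtain $d\log L=\vartheta\cdot dU-\frac12\norm\vartheta^2dt$. By (F1), $L_t(\xi^j)$ is the density of $\P^{\beta'}$ with respect to $\P^\beta$ on $\F_t$.

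Under $\P^\beta$, the variable $\xi^j$ has density $\rho$ and is independent of the $\sigma$-algebra generated by $\F^{j-1}_t$ and $W^j$, which determines $\Phi_t$. Let $G$ be bounded and $\F^{j-1}_t$-measurable, and let $F$ be a bounded Borel function on $K$. A change of variables gives
\begin{align*}
\E^{\beta'}[G\,F(D_t)]&=\E^\beta\Big[G\int_KF(\Phi_t(x))\,\rho(\Phi_t(x))\det\nabla\Phi_t(x)\,dx\Big]\\
&=\E^\beta[G]\int_KF\rho\,dx.
\end{align*}
This proves (a), and it shows that $D_t$ is independent of $m_t$ under $\P^{\beta'}$. By \eqref{eq:meanq}, \eqref{eq:cutoff}, and Markov's inequality,
\[
\P^{\beta'}(\lambda_t<1)\le\big(2\pi^2s_j^{-2}\,\E^\beta\norm{m_t}^2+e^{-t}\big)/a^2.
\]
Integration over $t$ proves (c).\qed
\end{proof}

\subsection{Protecting One Cost}
\begin{lemma}[Guard]\label{lem:guard}
Let $\beta$ be a drift, let $\Xi:\Omega\to[0,\infty]$ be Borel with $\E^\beta\Xi<\infty$, and let $\eta>0$. There is a progressive $b^\ast$ with $\norm{b^\ast}\le r$ such that
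\[
\E^{\beta+b^\ast+\Delta}\,\Xi\le\E^\beta\Xi+\eta
\]
for every progressive $\Delta$ with $\norm\Delta\le r$.
\end{lemma}

\begin{proof}
Write $\Xi$ as a countable sum of positive multiples of indicators. By outer regularity of $\P^\beta$, enlarge the underlying sets to open sets $O_k$. We obtain $\Xi':=\sum_kc_k\1_{O_k}\ge\Xi$ with $\E^\beta\Xi'\le\E^\beta\Xi+\eta$. The topology of $\Omega$ has a countable base of sets that each belong to some $\F_t$. Hence $\Xi'$ is the pointwise increasing limit of nonnegative $\F_t$-measurable functions $\Xi'_t$, $t\in\N$.

Let $M_t:=\E^\beta[\Xi'\mid\F_t]$. Then $M_t\ge\Xi'_t$ almost surely under every drift. Let $v$ be the integrand of $M$ against the innovation of $W^0$, given by (F2). Put $b^\ast:=-rv/\norm v$, with $b^\ast:=0$ where $v=0$. Under $\Q:=\P^{\beta+b^\ast+\Delta}$, the process $M$ has drift $v\cdot(b^\ast+\Delta)\le0$. It is a nonnegative local supermartingale, and hence a supermartingale. Thus $\E_\Q\Xi'_t\le\E_\Q M_0=\E^\beta\Xi'$. Monotone convergence completes the proof.\qed
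\end{proof}

\subsection{Assembling the Compensator}
We may assume $625\,r\sqrt N/\gamma<1$, since otherwise $\hat w_t=z_t$ suffices. Put $a:=(\gamma-r)/6$, so that $1/a\le6.01/\gamma$. Choose $J$ such that $s_J\le r\sqrt N/\gamma$.

\paragraph{Step 1: The registers.}
We construct drifts $\beta_j$ of level $j$, increasing progressive sets $S_j$ of exposed times, and $\F^j_\infty$-measurable variables $Z^j\in[-s_j,s_j]^N$. Write $\P_j:=\P^{\beta_j}$, with expectation $\E_j$, and let $B^j$ be the innovation of $W^0$ under $\P_j$. Start with
\[
\beta_0:=0,\qquad S_0:=\emptyset,\qquad Z^0:=\big(\varphi_i(\hat w)-\tfrac12\big)_{i\le N}.
\]
For $j=1,\ldots,J$, let $X^j_t:=\E_{j-1}[Z^{j-1}\mid\F^{j-1}_t]$. Let $v^j$ be its integrand against $B^{j-1}$, given by (F2). The It\^o isometry gives
\[
\E_{j-1}\int_0^\infty\norm{v^j}^2dt\le Ns_{j-1}^2=16Ns_j^2.
\]
Apply Lemma~\ref{lem:register} to $\beta_{j-1}$ and $m^j:=v^j\1_{S_{j-1}^c}$, with $a2^{-j}$ in place of $a$. Denote the results by $D^j,\lambda^j,b^j$, and $\beta_j$. Define
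\[
S_j:=S_{j-1}\cup\{\lambda^j<1\},\qquad A^j:=X^j-D^j.
\]
We have $b^j=0$ on $S_{j-1}$. Lemma~\ref{lem:register}(b) therefore gives
\begin{equation}\label{eq:A}
dA^j=\big(v^j\1_{S_{j-1}}+(1-\lambda^j)m^j\big)\,dB^j+dI^j,
\end{equation}
where $I^j$ is a stochastic integral against the $\P_j$-innovations of $W^1,\ldots,W^j$. Each coordinate of $A^j$ is bounded in absolute value by $s_{j-1}+s_j=\frac524^{-j}$. So $A^j$ is a bounded $\P_j$-martingale, and it converges almost surely.

By Lemma~\ref{lem:register}(a), $X^j_t\to Z^{j-1}$ almost surely under $\P_j$ as well. Hence $D^j_t$ converges. Let $Z^j$ be its limit along $\N$, and let $Z^j:=0$ where this limit does not exist. Under $\P_j$, the variable $Z^j$ has density $\rho_j$ and mean zero. This completes the induction.

The measure $\P_J$ agrees with $\P_j$ on $\F^j_\infty$. Summing $Z^{j-1}=\lim_tA^j_t+Z^j$ over $j$, we find a Borel $\P_J$-null set $\mathcal Z$ outside which the following limits along $\N$ exist and satisfy
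\begin{equation}\label{eq:telescope}
Z^0=\sum_{j=1}^J\lim_{t\to\infty}A^j_t+Z^J.
\end{equation}
Under every drift, $\E A^j_0=\E_{j-1}Z^{j-1}$. Consequently,
\begin{equation}\label{eq:initial}
\sum_{j=1}^J\E A^j_0=\Big(\int\varphi_i\,d\Gamma-\tfrac12\Big)_{i\le N}.
\end{equation}

\paragraph{Step 2: The exposed time.}
Lemma~\ref{lem:register}(c) gives
\[
\E_J|S_j|\le\sum_{l=1}^j\frac{(32\pi^2N+1)\,4^l}{a^2}\le\frac{423\,N\,4^j}{a^2}.
\]
Apply Lemma~\ref{lem:guard} to $\beta_J$, to $\eta=1/a^2$, and to the cost
\[
\Xi:=\sum_{j=1}^J8^{-j}|S_j|+\infty\cdot\1_{\mathcal Z}.
\]
Let $b^\ast$ be the resulting process. Fix any progressive $\Delta$ with $\norm\Delta\le r$, and put $\Q:=\P^{\beta_J+b^\ast+\Delta}$. Then
\begin{equation}\label{eq:exposure}
\Q(\mathcal Z)=0\qquad\text{and}\qquad\sum_{j=1}^J8^{-j}\,\E_\Q|S_j|\le\frac{424\,N}{a^2}.
\end{equation}

\paragraph{Step 3: The bias.}
Let $\Q_j$ be the measure with drift $\beta_J+(b^\ast+\Delta)\1_{S_j^c}$. The integrand against $B^j$ in \eqref{eq:A} vanishes outside $S_j$. On $S_j$, we have $b^l=0$ for all $l>j$, so $W^0$ has the same drift there under $\Q_j$ as under $\P_j$. The drifts of $W^1,\ldots,W^j$ agree everywhere. Hence $A^j$ is a bounded $\Q_j$-martingale.

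By (F1), the relative entropy of $\Q$ with respect to $\Q_j$ on $\F_t$ equals
\[
\tfrac12\,\E_\Q\int_0^t\norm{b^\ast+\Delta}^2\1_{S_j}\,ds\le2r^2\,\E_\Q|S_j|.
\]
By Pinsker's inequality, their total variation distance on $\F_t$ is at most $r\sqrt{\E_\Q|S_j|}$. Each coordinate of $A^j_t$ ranges over an interval of length $5\cdot4^{-j}$, so
\[
\norm{\E_\Q A^j_t-\E A^j_0}_\infty\le5\cdot4^{-j}\,r\sqrt{\E_\Q|S_j|}.
\]
By \eqref{eq:exposure}, identity \eqref{eq:telescope} holds $\Q$-almost surely. We take expectations in it using dominated convergence, and then apply \eqref{eq:initial}, the Cauchy--Schwarz inequality, and \eqref{eq:exposure}:
\begin{align}
\Big|\E_\Q\varphi_i(\hat w)-\int\varphi_i\,d\Gamma\Big|
&\le5r\sum_{j=1}^J2^{-j/2}\sqrt{8^{-j}\,\E_\Q|S_j|}+s_J\nonumber\\
&\le\frac{5r\sqrt{424N}}{a}+s_J\le625\,\frac{r\sqrt N}{\gamma}.\label{eq:final}
\end{align}

\paragraph{Step 4: Discrete time.}
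Let $\P^\ast:=\P^{\beta_J+b^\ast}$. The drift of $W^0$ under $\P^\ast$ has norm at most $\sum_j6a2^{-j}+r\le\gamma$. Let $z_t$ be the increment over $[t,t+1]$ of the $\P^\ast$-innovation of $W^0$. Then $\norm{\hat w_t-z_t}\le\gamma$.

Let $\mathbf k_t$ be a regular conditional law, under $\P^\ast$, of $\hat w_t$ given $z_0,\hat w_0,\ldots,z_t$. On the null set of histories where it violates the distance bound, replace it by the point mass at $z_t$. This is a $\gamma$-compensator, and it does not depend on the adversary. Under $\P^\ast$, the variable $z_t$ is standard Gaussian and independent of $\F_t$. So the law of $(z_t,\hat w_t)_{t<T}$ is $\prod_{t<T}\mathcal N(dz_t\mid0,I_n)\,\mathbf k_t(d\hat w_t\mid\cdot)$.

Now take an adversary as in Definition~\ref{def:comp} and condition on its seed. Use its offset $\Delta_t$ as a constant drift on $[t,t+1)$. The corresponding measure $\Q$ has density $\prod_{t<T}\exp(\Delta_t\cdot z_t-\frac12\norm{\Delta_t}^2)$ with respect to $\P^\ast$ on $\F_T$. Hence the law of $(z_t,\hat w_t)_{t<T}$ under $\Q$ is
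\[
\prod_{t<T}\mathcal N(dz_t\mid\Delta_t,I_n)\,\mathbf k_t(d\hat w_t\mid\cdot).
\]
For every $T$, this is the law of the interaction between adversary and compensator. The laws of the infinite sequences therefore agree, and \eqref{eq:final} applies. Averaging over the seed proves the theorem.\qed

\section{Proof of Theorem~\ref{thm:contract}}\label{app:contract}
First let $\Ch$ be deterministic. The nominal output trace is then a Borel function $\hat y(\hat w)$. Apply Theorem~\ref{thm:comp} to $\varphi_i(\hat w):=\1\{\hat y(\hat w)\in\psi_i\}$.

The controller $\Ctl$ maintains $\hat x_t$, obtains $\hat u_t$ from $\Ch$, and applies $u_t=\mathbf i(\hat x_t,x_t,\hat u_t)$. On observing $x_{t+1}$, it solves $Rz_t=x_{t+1}-f(x_t,u_t)$, draws $\hat w_t$ from the compensator, and updates $\hat x$ by \eqref{eq:nominal}. All states and inputs up to time $t$ are Borel functions of $(z_s,\hat w_s)_{s<t}$. Thus every adversary for \eqref{eq:concrete} acts as one in Definition~\ref{def:comp}.

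By Assumption~\ref{asm:stable} and induction, $\mathbf d_\Y(\hat y_t,y_t)\le\varepsilon$ for all $t$. So $\hat y\in\psi_i$ implies $y\in\psi_i^\varepsilon$, and likewise for the complement of $\psi_i$. Theorem~\ref{thm:comp} gives loss $625\,r\sqrt N/\gamma$ for both.

A randomized $\Ch$ can be realized with an independent standard Gaussian seed $\zeta_t$ at each time $t$. Run the compensator in dimension $n+1$ on the sequence $(z_{t-1},\zeta_t)_{t\in\N}$, where $z_{-1}$ is an auxiliary standard Gaussian vector, and give the returned seeds to $\Ch$. The offsets still have norm at most $r$, so the same argument applies.

Finally, for finite $T$, use $\hat w_t=z_t$ and leave the seeds unchanged. The relative entropy with respect to the nominal law is at most $r^2/2$ per step. Pinsker's inequality gives loss $r\sqrt T/2$. We take the better of the two controllers, and loss $1$ is trivial.\qed

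\section{Case Study Details: Proof of Theorem~\ref{thm:lower}}\label{app:lower}
\paragraph{Parameters.}
Let $k$ be the largest power of two not exceeding $\min\{N/2,T\}$, and let
\[
\ell:=\min\big\{\lfloor T/k\rfloor,\ \lfloor1/(16\gamma^2)\rfloor\big\}\ge1.
\]
If $T\le N/2$, then $H\ge k>T/2$. Otherwise $k>N/4$, and $H\ge\min\{T/2,N/(128\gamma^2)\}$. In both cases,
\begin{equation}\label{eq:H}
\sqrt H\ge\tfrac1{12}\min\{\sqrt T,\sqrt N/\gamma\}.
\end{equation}

\paragraph{Some decision follows the observations.}
Suppose that a controller achieves loss $\delta$ against all deterministic offset sequences of radius $r$. Let $u$ be its decision vector at time $H$, and let $G_l:=\langle e^l,x_H\rangle$.

If the relaxation of $\psi_i^\pm$ holds, then, as $\gamma<2$, we have $u_i=\pm1$. Moreover, there is an $\hat x$ with $\norm{\hat x-x_H}_\infty\le\gamma$ and $u_l=\sgn\langle e^l,\hat x\rangle$ for all $l$. Whenever $u_lG_l<0$, this forces $|G_l|\le|\langle e^l,x_H-\hat x\rangle|$. The Cauchy--Schwarz and Bessel inequalities give
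\begin{equation}\label{eq:consistent}
\sum_{l=1}^k\big(|G_l|-u_lG_l\big)\le2\sqrt k\,\gamma\sqrt H=2k\gamma\sqrt\ell\le\frac k2.
\end{equation}
Define $\tilde u:=u$ if the left side of \eqref{eq:consistent} is at most $k/2$, and $\tilde u:=(\sgn G_l)_l$ otherwise. Then $\sum_l(|G_l|-\tilde u_lG_l)\le k/2$ always. Also, $\tilde u=u$ whenever one of the relaxed specifications holds. By \eqref{eq:loss}, each sign of $\tilde u_i$ has probability at least $\frac12-\delta$. Hence $|\E\tilde u_i|\le2\delta$ for every $i$ and every admissible offset sequence.

Let $\E_0$ denote expectation with zero offsets. The $G_l$ are then standard Gaussian, so
\[
\frac1k\sum_l\E_0[\tilde u_lG_l]\ge\sqrt{2/\pi}-\tfrac12>\tfrac14.
\]
Fix $i$ with $\E_0[\tilde u_iG_i]\ge1/4$.

\paragraph{The adversary biases this decision.}
Take $(\Delta_0,\ldots,\Delta_{H-1})=\tau e^i$, followed by zeros. This is admissible for $|\tau|\le r\sqrt H$. The expectation of $\tilde u_i$ becomes
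\[
F(\tau)=\E_0\big[\tilde u_i\exp(\tau G_i-\tau^2/2)\big].
\]
We have $F'(0)\ge1/4$ and $|F''(\tau)|\le\E_0|G_i^2-1|=4/\sqrt{2\pi e}<1$ for all $\tau$. For $\tau:=\min\{1/4,r\sqrt H\}$, Taylor's theorem yields
\[
4\delta\ge F(\tau)-F(-\tau)\ge\frac\tau2-\tau^2\ge\frac\tau4.
\]
Together with \eqref{eq:H}, this gives $\delta\ge\frac1{192}\min\{1,r\sqrt T,r\sqrt N/\gamma\}$, which proves the theorem.\qed

\end{document}
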